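# Dirichlet mixtures in growing dimension: a threshold for $L_1$-consistency and the rate–distortion limit of the posterior

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G07, 62G20, 94A34

**Keywords:** Posterior consistency; Dirichlet process; Mixture; Growing dimension; Rate–distortion function; Density estimation

**Abstract.** Dirichlet mixtures of multivariate normal densities are known to be $L_1$-consistent in fixed dimension. We let the dimension $d$ tend to infinity with the sample size $n$, with $\log d=o(\log n)$. The prior has a spherical normal base measure and an inverse Wishart covariance matrix common to all components. The true density has i.i.d. standardized coordinates, whose density is bounded, is not normal and has a finite fourth moment. We find an explicit constant $\rho_c\in(0,\infty]$ such that the posterior is $L_1$-consistent if $\liminf(\log n)/d>\rho_c$, and concentrates at the maximal $L_1$-distance from the truth if $\limsup(\log n)/d<\rho_c$. For the uniform density on a cube, the critical dimension is $\log n/\log\log n$. Our main result describes the posterior when $(\log n)/d\to\rho\in(0,\rho_c)$. The kernel covariance and the marginal densities are then determined by Shannon's rate–distortion problem, and the posterior is inconsistent even for a single one-dimensional marginal. For strictly sub-Gaussian coordinates and small $\rho$, a posterior draw makes a positive fraction of the marginals normal and the rest non-normal, although all true marginals are equal.

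## 1. Introduction

Dirichlet mixtures of normal densities are a standard Bayesian tool for estimating a multivariate density. They are often fitted to data with tens of coordinates, so that the dimension $d$ is at least comparable with $\log n$. The theory of their $L_1$-consistency, however, keeps $d$ fixed. For true densities with i.i.d. coordinates, we study where consistency ends as $d$ grows, and what the posterior does beyond that point.

Let $\phi_\Sigma$ denote the centered normal density with covariance matrix $\Sigma$, and $\phi_v$ the univariate one with variance $v$. The model is
$$f(x)=f_{\Sigma,P}(x)=\int\phi_\Sigma(x-\theta)\,dP(\theta),\qquad x\in\mathbb R^d .$$
The observations $\mathbb X_n=(X_1,\dots,X_n)$ are i.i.d. with density $f_0$. The following conditions are assumed throughout.

- **(A1)** $f_0(x)=\prod_{j=1}^dp(x_j)$, where $p$ is a fixed, bounded, non-normal density with mean 0, variance 1 and finite fourth moment.
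- **(A2)** Under the prior $\Pi$, $P$ is a Dirichlet process with base measure $\alpha=a\,N(0,\tau^2I_d)$. Independently, $\Sigma^{-1}$ is Wishart with scale matrix $\psi^{-1}I_d$ and $\nu$ degrees of freedom. Here $a,\tau,\psi>0$ are fixed and $d\le\nu=O(d)$.
- **(A3)** $d=d_n\to\infty$ and $\log d=o(\log n)$.

We use latent variables $\theta_1,\dots,\theta_n$, i.i.d. from $P$, with $X_i\sim N(\theta_i,\Sigma)$. Their ties define a partition $z$ of $\{1,\dots,n\}$ with $K(z)$ blocks. Under the prior, $z$ follows the Pólya urn scheme and the block values are i.i.d. $N(0,\tau^2I_d)$. Given the data, $\Sigma$ and the $\theta_i$, the measure $P$ is a Dirichlet process with base measure $\alpha+\sum_i\delta_{\theta_i}$ [9].

The symbol $\Pr$ refers to the joint law of data from $f_0$ and one posterior draw of $(\Sigma,P,\theta_1,\dots,\theta_n)$. We write $\|\cdot\|$ for the $L_1$-norm, so $L_1$-consistency means that $\|f-f_0\|\to0$ in $\Pr$-probability. The $j$th marginal of $f$ is $f^{(j)}$, and $A(f,f')=\int\sqrt{ff'}$. We write $|x|$ for the Euclidean norm, $|\Sigma|$ for the determinant and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ do not depend on $n$ or $d$. Finally,
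$$Z_n=\int\prod_{i=1}^nf(X_i)\,d\Pi(f),\qquad \Delta_n=\frac1{nd}\log\frac{\prod_if_0(X_i)}{Z_n}.$$

For $d=1$, consistency was established by Ghosal et al. [11]; see Bariletto and Walker [2] for recent improvements. Wu and Ghosal [19] treated fixed $d>1$. They identified the growth of metric entropy with the dimension as the main obstacle and, extending a lemma of [12], used the latent variables to build a sieve of large posterior probability. Shen et al. [17] obtained adaptive rates, and Canale and De Blasi [5] treated location–scale mixtures, also for fixed $d$. At the other extreme, Chandra et al. [6] showed that the posterior partition can degenerate when $d\to\infty$ with $n$ fixed. Among non-Bayesian results, Doss et al. [8] treat high-dimensional mixtures with a fixed number of components, and Biroli and Mézard [4] study kernel estimators with $(\log n)/d$ fixed. We know of no earlier description of the Dirichlet mixture posterior in the latter regime.

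Let $h=-\int p\log p$. Let $\sigma_0^2$ be the supremum of those $t$ for which $p=\phi_t*Q$ with $Q$ a probability measure, and put $\sigma_0=0$ if there is no such $t$. Define
$$\rho_c=h-\tfrac12\log(2\pi e\sigma_0^2)\in(0,\infty].$$
We show that $\|f-f_0\|\to0$ if $\liminf(\log n)/d>\rho_c$, and that $\|f-f_0\|\to2$ if $\limsup(\log n)/d<\rho_c$. When $\rho_c=\infty$ and normal mixtures approximate $p$ at an exact polynomial order, we find the critical dimension, including its constant.

One might hope that the marginals are still estimated well when the joint density is not, since each has $n$ observations of its own. This fails whenever $(\log n)/d\to\rho\in(0,\rho_c)$. The sample occupies at most $n$ components, so a component label carries at most $\rho$ nats per coordinate. We prove that the posterior spends this budget as an optimal lossy code would. Most marginals approach convolutions of a normal density with a discrete optimal reproduction distribution, and none of these convolutions equals $p$.

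Links between mixture likelihoods and rate–distortion theory appear in Rose [16] and Banerjee et al. [1], and for the DP-means algorithm in Kobayashi and Watanabe [14]. We also borrow the dual form of the rate–distortion problem [7], the analyticity argument for discreteness [16], fractional moments in the manner of Gallager [10], and soft covering [13, 20]. The new difficulty is that the posterior ranges over all $e^{(1+o(1))n\log n}$ partitions and over full covariance matrices, in a regime where its draws are nearly singular to $f_0$.

Section 2 proves a general inequality that takes the place of the usual entropy bound. Section 3 bounds $Z_n$ from below. Section 4 gives the threshold for $L_1$-consistency. Section 5 contains the main result, Theorem 3, followed by examples. Three lemmas are proved in the Appendix.

## 2. Rate–distortion bound

Let $X$ have density $p$, and let $I(X;Y)$ denote mutual information. For $r\ge0$, put
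$$D(r)=\inf\{E(X-Y)^2:I(X;Y)\le r\},\qquad t_r=\frac{e^{2(h-r)}}{2\pi e}.$$
We use the following classical facts.

- The infimum is attained, and $D$ is continuous and nonincreasing with $D(0)=1$ [3, 7].
- Shannon's lower bound $D(r)\ge t_r$ holds, and $D(r)/t_r\to1$ as $r\to\infty$ [15].
- There are subsets of $\mathbb R^k$ with at most $e^{k(r+o(1))}$ points whose expected squared distance from a vector with density $p^{\otimes k}$ is at most $k(D(r)+o(1))$. This is the source coding theorem [3].

Define
$$g(r)=\tfrac12\log\{D(r)/t_r\}=r+\tfrac12\log(2\pi eD(r))-h,$$
and let $G$ be the largest convex minorant of $g$ on $[0,\infty)$. Since $g\ge0$ and $g(r)\to0$, the function $G$ is nonincreasing and tends to 0.

For $\lambda>0$, put $s=1/(1+\lambda)$ and
$$c_\lambda(v)=\min_{r\ge0}\Big\{(1+\lambda)r+\frac{D(r)}{2v}\Big\}+\tfrac12\log(2\pi v)-h .\tag{1}$$
For fixed $r$, the expression in (1) is minimized only at $v=D(r)$. Hence
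$$c_\lambda^*:=\min_{v>0}c_\lambda(v)=\min_{r\ge0}\{g(r)+\lambda r\}\ge0,$$
and the respective sets of minimizers, $\mathcal V_\lambda$ and $\mathcal R_\lambda$, are compact with $\mathcal V_\lambda=D(\mathcal R_\lambda)$. Finally, let
$$H(t)=-\log\sup_QA(p,\phi_t*Q).$$
The next two lemmas are proved in the Appendix.

**Lemma 1.** *The function $H$ is nondecreasing, and $H(t)=0$ if and only if $t\le\sigma_0^2$. For $\rho>0$, we have $G(\rho)>0$ if and only if $\rho<\rho_c$. In that case every subgradient $-\lambda$ of $G$ at $\rho$ satisfies $\lambda>0$ and $c^*_\lambda=G(\rho)+\lambda\rho$.*

**Lemma 2.** *Let $\lambda>0$.*

*(a) The minimum in (1) is attained at a unique $r_\lambda(v)$, which is continuous in $(\lambda,v)$. Exactly one law of $(X,Y)$ attains $D(r_\lambda(v))$. Its second marginal $Q_v$ is weakly continuous in $v$. The function $u_v(x)=\int\phi_v(x-y)^s\,dQ_v(y)$ satisfies*
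$$-(1+\lambda)\int p\log u_v=h+c_\lambda(v),\qquad \sup_y\int\frac{p(x)\phi_v(x-y)^s}{u_v(x)}\,dx\le1.\tag{2}$$
*No other subprobability measure $Q$ has $\int\phi_v(x-y)^sdQ(y)=u_v(x)$ a.e. on $\{p>0\}$.*

*(b) For every $\eta>0$ there is $\ell$ such that each $Q_v$, $v\in\mathcal V_\lambda$, gives mass at least $1-\eta$ to a set of at most $\ell$ points.*

*(c) If $v\in\mathcal V_\lambda$, then $\phi_v*Q_v\ne p$.*

We modify $u_v$ for extreme values of $v$. Note that
$$\int p(x)\phi_v(x-y)^sdx\le C\min(v^{(1-s)/2},v^{-s/2}).$$
Outside a sufficiently large compact interval $[v_-,v_+]\subset(0,\infty)$, both relations in (2) therefore hold with $c_\lambda(v)$ replaced by $c_\lambda^*+1$ and $u_v$ by the constant $e^{-s(h+c_\lambda^*+1)}$. Let $\bar c_\lambda$ and $\bar u_v$ denote the functions so modified. The interval may be as large as we please, and always contains $\mathcal V_\lambda$ in its interior. Then $\bar c_\lambda-c^*_\lambda$ is nonnegative and bounded, and is bounded away from 0 outside any neighborhood of $\mathcal V_\lambda$. Put
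$$T_vb(y)=\int b(x)\,\frac{p(x)\phi_v(x-y)^s}{\bar u_v(x)}\,dx .$$

By a *Gaussian scheme* $\omega$ we mean a density $L_\omega=\prod_{i=1}^n\phi_{V_i}(X_i-\mu_i)$ in which the $V_i$ are fixed positive definite matrices and $\mu_i$ is a function of $X_1,\dots,X_{i-1}$. By the Cholesky decomposition, there is a strictly lower triangular $B_i$ with
$$(I_d-B_i)V_i(I_d-B_i)^T=\operatorname{diag}(v_{i1},\dots,v_{id}).\tag{3}$$
With $Y_i=\mu_i+B_i(X_i-\mu_i)$, we have $L_\omega=\prod_{i,j}\phi_{v_{ij}}(X_{ij}-Y_{ij})$. Each $Y_{ij}$ depends only on the entries that precede $X_{ij}$ in lexicographic order.

Below, "$U_n\le o_P(1)$ on $E_n$" means that $\Pr(E_n,\,U_n>\eta)\to0$ for every $\eta>0$.

**Theorem 1.** *Let $\Omega_n$ be a finite family of Gaussian schemes, and let $\pi,\gamma$ be nonnegative functions on it. Let $\hat\omega\in\Omega_n$ be a function of the data and the posterior draw, defined on an event $E_n$. Assume that*

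- **(B1)** *$\log\#\Omega_n\le n\log n+o(nd)$, and at most $e^{o(nd)}$ different sequences $(V_1,\dots,V_n)$ occur;*
- **(B2)** *$\sum_\omega\pi(\omega)\le e^{o(nd)}$, and $\Pr(E_n,\hat\omega=\omega\mid\mathbb X_n)\le\pi(\omega)e^{-\gamma(\omega)}L_\omega/Z_n$ for all $\omega$.*

*Let $\lambda>0$ and $0\le\epsilon\le1/2$, and let $b$ be measurable with $|b|\le1$. Then on $E_n$, with $v_{ij}$ and $Y_{ij}$ those of $\hat\omega$,*
$$\frac1{nd}\Big[\gamma(\hat\omega)+\sum_{i,j}\bar c_\lambda(v_{ij})+\epsilon\sum_j\Big|\sum_i\{b(X_{ij})-T_{v_{ij}}b(Y_{ij})\}\Big|\Big]\le\Delta_n+\lambda\frac{\log n}d+(1+\lambda)\epsilon^2+o_P(1).$$

**Proof.** For each scheme define
$$W_\omega=\max_{\sigma\in\{-1,1\}^d}\ \prod_{i,j}\frac{\phi_{v_{ij}}(X_{ij}-Y_{ij})^s}{\bar u_{v_{ij}}(X_{ij})}\cdot\frac{1+\epsilon\sigma_jb(X_{ij})}{1+\epsilon\sigma_jT_{v_{ij}}b(Y_{ij})}.$$
For fixed $\sigma$, by (2), each factor has conditional expectation at most 1 given the preceding entries. Hence $EW_\omega\le2^d$. It follows that $E[1_{E_n}W_{\hat\omega}]\le2^d\#\Omega_n$ and, by (B2), that
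$$E\big[1_{E_n}W_{\hat\omega}e^{\gamma(\hat\omega)}Z_n/L_{\hat\omega}\big]\le2^d\sum_\omega\pi(\omega).$$
By Markov's inequality, on $E_n$,
$$\log W_{\hat\omega}\le n\log n+o_P(nd),\qquad \log W_{\hat\omega}-\log L_{\hat\omega}+\gamma(\hat\omega)\le-\log Z_n+o_P(nd).$$
Add $\lambda$ times the first inequality to the second. Since $-\log Z_n=nd(\Delta_n+h)+o_P(nd)$, we obtain
$$(1+\lambda)\log W_{\hat\omega}-\log L_{\hat\omega}+\gamma(\hat\omega)\le nd(\Delta_n+h)+\lambda n\log n+o_P(nd).\tag{4}$$
The normal densities cancel on the left. As $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, the left side is at least
$$\gamma(\hat\omega)+(1+\lambda)\Big[-\sum_{i,j}\log\bar u_{v_{ij}}(X_{ij})+\epsilon\sum_j\Big|\sum_i\{b(X_{ij})-T_{v_{ij}}b(Y_{ij})\}\Big|-\epsilon^2nd\Big].$$

The family $\{Q_v:v_-\le v\le v_+\}$ is tight, so $-C\le-\log\bar u_v(x)\le C(1+x^2)$ for all $v$. The variables $-\log\bar u_v(X_{ij})$ are thus uniformly bounded below and have uniformly bounded second moments. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that for a fixed array $(v_{ij})$,
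$$\Pr\Big\{-(1+\lambda)\sum_{i,j}\log\bar u_{v_{ij}}(X_{ij})<\sum_{i,j}\{h+\bar c_\lambda(v_{ij})\}-\eta nd\Big\}\le e^{-c\eta^2nd}.$$
By (B1) we may take a union bound over the arrays. Substitution in (4) completes the proof. $\square$

## 3. Kullback–Leibler property

Since $f_0$ changes with $n$, we need quantitative forms of the Kullback–Leibler (KL) property. The first lemma shows that $Z_n$ is almost as large as the likelihood of a finite mixture with sufficiently few components.

**Lemma 3.** *Let $\tilde f=K^{-1}\sum_{k=1}^K\phi_{\Sigma_0}(\cdot-y_k)$, where $\Sigma_0$ is diagonal with entries in $[t,1]$, $|y_k|\le R$ and $R\ge1$. For large $n$ and all data,*
$$\log Z_n\ge\sum_i\log\tilde f(X_i)-Cn/d-CKR^2d^3/t .$$

**Proof.** Put $\epsilon=d^{-2}$. Suppose that $(1+\epsilon)\Sigma_0\le\Sigma\le(1+2\epsilon)\Sigma_0$ and $|\theta-y|\le\epsilon\sqrt t$. The inequality $|x+x'|^2\le(1+\epsilon)|x|^2+(1+1/\epsilon)|x'|^2$ gives
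$$\phi_\Sigma(\cdot-\theta)\ge e^{-d\epsilon-\epsilon/2}\phi_{\Sigma_0}(\cdot-y).$$
The corresponding set of matrices $\Sigma^{-1}$ contains a cube of side $c\epsilon/d$ in their free entries. On it the Wishart density is at least $\exp\{-C(d/t+d^2\log(d/t))\}$. So this set has prior probability at least $e^{-Cd^3/t}$.

Partition $\mathbb R^d$ into cubes of diameter $\epsilon\sqrt t$. Let $U_1,U_2,\dots$ be those that contain some $y_k$, and let $K_l$ be the number of indices $k$ with $y_k\in U_l$. For large $n$,
$$\exp\{-C(R^2+d\log(d/t))\}\le\alpha(U_l)\le1.$$
Represent $P(U_l)$ as $\Gamma_l/\sum_{l'\ge0}\Gamma_{l'}$ with independent gamma variables, where $\Gamma_0$ corresponds to the rest of $\mathbb R^d$. The density of $\Gamma_l$ is at least $\alpha(U_l)e^{-2x}$ for $x\ge1$, and $\Gamma_0\le\epsilon$ with probability at least $c\epsilon^a$. Hence, with probability at least $e^{-CKR^2d^3/t}$, we have $\Gamma_0\le\epsilon$ and $K_l\le\Gamma_l\le K_l+\epsilon$ for all $l\ge1$. Then $P(U_l)\ge K_l/\{K(1+2\epsilon)\}$.

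On the intersection of these two independent events, $f_{\Sigma,P}\ge e^{-C/d}\tilde f$ everywhere. $\square$

**Lemma 4.** *If $(\log n)/d\to\rho\in(0,\infty)$, then $\Delta_n\le G(\rho)+o_P(1)$.*

**Proof.** Let $\eta>0$. Since $G$ is continuous at $\rho$, there is a finite convex combination with $\sum a_lr_l<\rho$ and $\sum a_lg(r_l)<G(\rho)+\eta$. Divide the coordinates into groups of sizes $a_ld+O(1)$, and set $v_j=D(r_l)$ in group $l$. Apply the source coding theorem in each group and take the product of the resulting sets. This gives $K$ points $y_k$, with $\log K\le d\sum a_lr_l+o(d)$, for which
$$U(x)=\min_k\sum_j(x_j-y_{kj})^2/v_j$$
has $f_0$-mean at most $d+o(d)$.

Add the point 0 and delete all points of norm greater than $d$. Now $U(x)\le C|x|^2$, and the deletion affects $U$ only where $|x|\ge cd$. By the fourth moment condition, the mean increases by $O(1)$ and $EU(X_1)^2=O(d^2)$. With $\Sigma_0=\operatorname{diag}(v_j)$,
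$$-\log\tilde f\le\log K+\tfrac12\sum_j\log(2\pi v_j)+U/2 .$$
Chebyshev's inequality gives $(nd)^{-1}\sum_i\log(f_0/\tilde f)(X_i)\le\sum a_lg(r_l)+o_P(1)$. As $K\le n^{1-c}$, the error terms in Lemma 3 are $o(nd)$. $\square$

Consistency requires a much smaller bound. Its proof is in the Appendix.

**Lemma 5.** *Suppose that $\inf_n r_n>0$, $\liminf(\log n)/(dr_n)>1$ and $H(t_{r_n})=O(d^{-1-\eta})$ for some $\eta>0$. Then $\Pr(\Delta_n\le d^{-1-\kappa})\to1$ for some $\kappa>0$.*

## 4. $L_1$-consistency of Dirichlet mixtures

As in [19], we use a sieve whose posterior probability is controlled through the latent variables. The next lemma removes the need to truncate the prior on $\Sigma$. Put
$$S=\psi I_d+\sum_i(X_i-\theta_i)(X_i-\theta_i)^T,\qquad E_n(M)=\{S/(3n)\le\Sigma\le MI_d\}.$$

**Lemma 6.** $\lim_{M\to\infty}\liminf_n\Pr(E_n(M))=1$.

**Proof.** Given the data and the $\theta_i$, the matrix $S^{1/2}\Sigma^{-1}S^{1/2}$ is Wishart with scale $I_d$ and $\nu+n$ degrees of freedom. After division by $\nu+n$, its expected squared Frobenius distance from $I_d$ is $d(d+1)/(\nu+n)\to0$. Hence $S/(3n)\le\Sigma\le2S/n$ with probability tending to one.

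Let $u$ be a unit eigenvector for the largest eigenvalue of $\Sigma$. Condition on $(\mathbb X_n,z,\Sigma)$. If $i$ lies in a block with sample mean $\bar X$, then $u^T\theta_i$ is normal with variance at most $\tau^2$ and mean $b\,u^T\bar X$, where $b\in[0,1]$ depends only on $\Sigma$ and the block. Within a block, $\sum(u^TX_i-b\,u^T\bar X)^2\le\sum(u^TX_i)^2$. Therefore
$$E(u^TSu)/n\le\psi/n+\tau^2+1+E\Big\|n^{-1}\sum_iX_iX_i^T-I_d\Big\|_F .$$
The last term is $O(d/\sqrt n)$. Markov's inequality finishes the proof. $\square$

Let $\Sigma'$ be obtained by rounding the entries of $\Sigma$ to multiples of $n^{-7}$ and adding $n^{-5}I_d$. On $E_n(M)$ the eigenvalues of $\Sigma$ lie in $[\psi/(3n),M]$. For such $\Sigma$ and large $n$,
$$\Sigma\le\Sigma'\le(1+n^{-3})\Sigma,\qquad\phi_\Sigma\le(1+n^{-2})\phi_{\Sigma'},\tag{5}$$
and $\Sigma'$ ranges over a set $\mathcal N$ with $\log\#\mathcal N=O(d^2\log n)=o(n)$.

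**Theorem 2.** *Assume (A1)–(A3), and let $\inf_nr_n>0$.*

*(i) If $\liminf(\log n)/(dr_n)>1$ and $H(t_{r_n})=O(d^{-1-\eta})$ for some $\eta>0$, then $\|f-f_0\|\to0$ in probability.*

*(ii) If $\limsup(\log n)/(dr_n)<1$ and $dH(t_{r_n})\to\infty$, then $\|f-f_0\|\to2$ in probability.*

**Proof.** (i) Here $d=O(\log n)$. By Lemma 5, $Z_n/\prod f_0(X_i)\ge\exp(-nd^{-\kappa})$ with probability tending to one. Following [17], write $P=\sum_lP_l\delta_{\xi_l}$ in stick-breaking order, and let $N=\lceil nd^{-\kappa/2}/\log n\rceil$. The prior probability that $\sum_{l>N}P_l>n^{-2}$ or $\max_{l\le N}|\xi_l|>n$ is at most
$$(2a\log n)^N/N!+e^{-n}\le\exp(-nd^{-\kappa/2}/2).$$
Its posterior probability therefore tends to zero. Let $\mathcal F_n$ consist of the densities for which neither event occurs and the eigenvalues of $\Sigma$ lie in $[\psi/(3n),M]$. By Lemma 6, it suffices to show that for fixed $\epsilon,M>0$,
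$$E\Big(\int_{\mathcal F_n\cap\{\|f-f_0\|>\epsilon\}}\prod_i\frac f{f_0}(X_i)\,d\Pi\Big)^{1/2}\le e^{-cn}.\tag{6}$$
If a set of densities is closed under mixing and $A(f_0,\cdot)\le b$ on it, then the corresponding expectation is at most $b^n$. This follows by successive conditioning, as in Walker [18]. We cover the domain in (6) by such sets and use subadditivity of the square root. We also use the bound $\|\phi_\Sigma(\cdot-\xi)-\phi_\Sigma(\cdot-\xi')\|\le|\Sigma^{-1/2}(\xi-\xi')|$.

First let $|\Sigma|\le n^{-C_1}$. For $C_1$ large,
$$A(f_0,\phi_\Sigma(\cdot-\xi))\le(\sup p)^{d/2}(8\pi)^{d/4}|\Sigma|^{1/4}\le n^{-2},$$
so $A(f_0,f)\le Nn^{-2}+n^{-1}\le2/n$. Replace $\Sigma$ by $\Sigma'$, and round the first $N$ weights and atoms to multiples of $n^{-5}$. This covers the present part of $\mathcal F_n$ by $\exp\{O(Nd\log n)+o(n)\}=e^{o(n\log n)}$ balls of $L_1$-radius $O(n^{-2})$. On each of them $A(f_0,\cdot)\le C/n$. Their total contribution to (6) is at most $e^{-n}$.

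Next let $|\Sigma|>n^{-C_1}$, and put $U=\{|x|^2\le2d\}$. Since $\int_Uf_0\to1$, the inequality $\|f-f_0\|>\epsilon$ implies $\int_U|f-f_0|>\epsilon/3$ for large $n$. We construct a cover in this seminorm.

- By Chebyshev's inequality, components with $|\xi_l|>C\sqrt d$ give $U$ mass at most $\epsilon/100$, and may be dropped.
- By comparison of volumes, $\{|\xi|\le C\sqrt d\}$ has an $\epsilon/100$-net in the norm $|\Sigma'^{-1/2}\cdot|$ with at most $(C\sqrt d)^dn^{C_1/2}=e^{O(\log n\log d)}$ points.
- The weights have an $\epsilon/100$-net in $\ell_1$ with $e^{O(N)}$ points.

Since $N\log n\log d=o(n)$, this part of the domain is covered by $e^{o(n)}$ balls of radius $\epsilon/6$ centered in it. On each ball $\|f-f_0\|\ge\epsilon/6$, so $A(f_0,f)\le1-c$. This proves (6).

(ii) Put $t=t_{r_n}\le1$ and $b_n=\{dH(t)\}^{1/2}$. Then $b_n\to\infty$ and $b_n=O(\sqrt d)$. Let $v_1,\dots,v_d$ be the variances in the decomposition (3) of $\Sigma$. Under $f$, the conditional density of $x_j$ given $x_1,\dots,x_{j-1}$ has the form $\phi_{v_j}*Q$. Integrating out $x_d,\dots,x_1$ in turn gives
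$$A(f_0,f)\le\exp\Big\{-\sum_jH(v_j)\Big\}.$$
If $\sum_jH(v_j)\ge b_n$, then $\|f-f_0\|\ge2-2e^{-b_n}$.

Otherwise at most $b_n/H(t)=d/b_n$ indices have $v_j>t$. Also $\log v\le4H(v)+C$, because $A(p,\phi_v*Q)\le(2\pi v)^{-1/4}\int\sqrt p$. Hence
$$\log|\Sigma|\le d\log t+4b_n+(d/b_n)\{C+\log(1/t)\}=d\log t+o(dr_n).$$
Let $U$ be the union of the $n$ ellipsoids $\{x:|\Sigma^{-1/2}(x-\theta_i)|^2\le d+d^{2/3}\}$. The $P$-mass outside $\{\theta_1,\dots,\theta_n\}$ has expectation $a/(a+n)$, so $\int_Uf\to1$ in probability. The volume of $U$ is at most
$$n|2\pi e\Sigma|^{1/2}e^{d^{2/3}/2}\le n\exp\{dh-dr_n+o(dr_n)\}\le\exp(dh-cdr_n).$$
Since $f_0\le\exp(-dh+d^{2/3})$ outside a set of vanishing $f_0$-probability, $\int_Uf_0=o(1)$ in this case. $\square$

**Corollary 1.** *Assume (A1)–(A3). The following limits hold in probability.*

*(a) If $\liminf(\log n)/d>\rho_c$, then $\|f-f_0\|\to0$. If $\limsup(\log n)/d<\rho_c$, then $\|f-f_0\|\to2$.*

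*(b) Suppose that $H(t)=t^{\beta+o(1)}$ as $t\to0$, with $\beta>0$, and put $d_n^*=2\beta\log n/\log\log n$. Then $\|f-f_0\|\to0$ if $\limsup d/d_n^*<1$, and $\|f-f_0\|\to2$ if $\liminf d/d_n^*>1$. The uniform density has $\beta=1/2$.*

**Proof.** For (a), use Lemma 1 with $r_n=\rho_c$, and with a constant $r_n$ strictly between $\limsup(\log n)/d$ and $\rho_c$, respectively. For (b), take $r_n=(1\pm\epsilon)(\log d)/(2\beta)$ with $\epsilon$ small.

If $p$ is uniform, then $H(t)=O(\|p-\phi_t*p\|)=O(\sqrt t)$. For the lower bound, let $U_-$ and $U_+$ be the intervals of length $\sqrt t$ just inside and just outside an endpoint of the support. If $y$ is within $3\sqrt{t\log(1/t)}$ of the endpoint, the $N(y,t)$-probability of $U_+$ is at least $e^{-C\sqrt{\log(1/t)}}$ times that of $U_-$. For other $y$, the probability of $U_-$ is at most $t$. So every $q=\phi_t*Q$ satisfies $\int_{U_-}q\le\frac12\int_{U_-}p$ or $\int_{U_+}q\ge t^{1/2+o(1)}$. In both cases $\int(\sqrt p-\sqrt q)^2\ge t^{1/2+o(1)}$. $\square$

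## 5. Limit of the posterior

We apply Theorem 1 twice. The first application evaluates the marginal likelihood and shows that the number of blocks is $o(n)$.

**Lemma 7.** *If $(\log n)/d\to\rho\in(0,\infty)$, then $\Delta_n\to G(\rho)$ and $K(z)/n\to0$ in probability.*

**Proof.** Work on $E_n(M)$. Given a partition $z$ and a kernel covariance $\Sigma'\in\mathcal N$, integrate out the block values. The resulting density of the data is a Gaussian scheme. Its matrices are $V^{(k_i)}$, where $k_i$ is the number of earlier members of the block of $i$ and
$$V^{(k)}=\Sigma'+(\tau^{-2}I_d+k\Sigma'^{-1})^{-1}.$$
For $k\ge d$ we have $V^{(k)}\le V^{(d)}\le(1+1/d)V^{(k)}$, so $\phi_{V^{(k)}}\le e^{1/2}\phi_{V^{(d)}}$.

Let $\omega=(z,\Sigma')$ be the scheme with the same means and with $V_i=V^{(\min(k_i,d))}$. There are at most $n^n\#\mathcal N$ schemes and $(d+1)^n\#\mathcal N$ sequences of matrices, so (B1) holds. By (5),
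$$\Pr(E_n(M),\hat\omega=\omega\mid\mathbb X_n)\le e^n\,\Pi(z)L_\omega/Z_n .$$
The Pólya urn scheme gives
$$\sum_z\Pi(z)n^{K(z)/2}=\prod_{i=0}^{n-1}\frac{a\sqrt n+i}{a+i}=e^{O(\sqrt n\log n)}.$$
Thus (B2) holds with $\gamma(\omega)=\frac12K(z)\log n$. Theorem 1 with $\epsilon=0$ and Lemma 4 yield, for every $\lambda>0$,
$$\frac{\rho K(z)}{2n}+c_\lambda^*-\lambda\rho\le\Delta_n+o_P(1)\le G(\rho)+o_P(1).$$
If $G(\rho)>0$, choose $\lambda$ as in Lemma 1. Otherwise let $\lambda\downarrow0$. Finally let $M\to\infty$. $\square$

With only $o(n)$ blocks, the block values themselves can be included in the scheme. This leads to the main result. By Lemma 2, for each $r\in\mathcal R_\lambda$ a unique law of $(X,Y)$ attains $D(r)$, and its second marginal $Q_{D(r)}$ is discrete. Put
$$q_r=\phi_{D(r)}*Q_{D(r)} .$$

**Theorem 3.** *Assume (A1) and (A2), and let $(\log n)/d\to\rho\in(0,\rho_c)$. Let $-\lambda$ be a subgradient of $G$ at $\rho$. There are $r_1,\dots,r_d\in\mathcal R_\lambda$, depending on the posterior draw of $\Sigma$, such that in probability*
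$$\frac1d\sum_{j=1}^dr_j\to\rho,\tag{7}$$
$$\frac1d\big\|\Sigma-\operatorname{diag}(D(r_1),\dots,D(r_d))\big\|_F^2\to0,\tag{8}$$
$$\frac1d\sum_{j=1}^d\|f^{(j)}-q_{r_j}\|\to0.\tag{9}$$
*Moreover, there is $\epsilon_0>0$ such that $\Pi(\|f^{(1)}-p\|>\epsilon_0\mid\mathbb X_n)\to1$ in probability.*

**Proof.** By Lemma 7, there is a sequence $\delta=\delta_n\downarrow0$ with $\Pr(K(z)\le\delta n)\to1$. By Lemma 6, it suffices to argue on $E_n=E_n(M)\cap\{K(z)\le\delta n\}$ for fixed $M$. All limits below are in probability on this event. Let $J$ be uniform on $\{1,\dots,d\}$ and independent of everything else.

*Step 1: the schemes.* Let $i_k$ be the first member of block $k$, and call all other indices *ordinary*. Let $\zeta_k$ be a point of $\delta\mathbb Z^d$ nearest to $\Sigma'^{-1/2}(X_{i_k}-\theta_{i_k})$. On $E_n$,
$$\sum_i|\Sigma'^{-1/2}(X_i-\theta_i)|^2\le\operatorname{tr}(\Sigma^{-1}S)\le3nd,\tag{10}$$
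so $\sum_k|\zeta_k|^2\le7nd$. For each $z$, the number of possible $\zeta=(\zeta_k)$ is therefore at most
$$e^{7\delta nd}\Big(\sum_{l\in\mathbb Z}e^{-\delta^3l^2}\Big)^{\delta nd}=e^{o(nd)}.$$

Define the scheme $\omega=(z,\Sigma',\zeta)$ as follows. First members have $\mu_i=0$ and $V_i=\Sigma'+\tau^2I_d$. Ordinary members of block $k$ have $\mu_i=X_{i_k}-\Sigma'^{1/2}\zeta_k$ and $V_i=\Sigma'$. Condition (B1) holds, as there are at most $2^n\#\mathcal N$ sequences of matrices. For the scheme $\hat\omega$ of the posterior draw,
$$|\Sigma'^{-1/2}(\mu_i-\theta_i)|^2\le\delta^2d\quad\text{for ordinary }i.\tag{11}$$
By (5), (10), (11) and the Cauchy–Schwarz inequality,
$$\prod_i\phi_\Sigma(X_i-\theta_i)\le2e^{C\delta nd}\prod_{i\text{ ordinary}}\phi_{\Sigma'}(X_i-\mu_i)\prod_k\phi_{\Sigma'}(X_{i_k}-\theta_{i_k}).$$
For fixed $\omega$, integrating the right side over the prior of the block values gives $2e^{C\delta nd}L_\omega$. So (B2) holds with $\gamma=0$ and $\pi(\omega)=2e^{C\delta nd}\Pi(z)$.

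Let $B$ and $v_1,\dots,v_d$ come from the decomposition (3) of $\Sigma'$. Apply Theorem 1 with any multiplier $\lambda'>0$. The first members contribute $O(\delta)$, and $\Delta_n\to c_\lambda^*-\lambda\rho$ by Lemmas 1 and 7. With $\hat Q_j$ the empirical distribution of $Y_{1j},\dots,Y_{nj}$, we obtain
$$\frac1d\sum_j\bar c_{\lambda'}(v_j)+\frac\epsilon d\sum_j\Big|\int bp-\int T_{v_j}b\,d\hat Q_j\Big|\le c_\lambda^*+(\lambda'-\lambda)\rho+(1+\lambda')\epsilon^2+o_P(1).\tag{12}$$
Here $T_v$ corresponds to $\lambda'$, and we have used $E|n^{-1}\sum_ib(X_{ij})-\int bp|\le n^{-1/2}$.

*Step 2: the rates.* Let $\hat v_j$ be a point of $\mathcal V_\lambda$ nearest to $v_j$, and put $r_j=r_\lambda(\hat v_j)$. Then $r_j\in\mathcal R_\lambda$ and $\hat v_j=D(r_j)$. Taking $\lambda'=\lambda$ and $\epsilon=0$ in (12) shows that $v_J-\hat v_J\to0$.

For $\lambda'\ne\lambda$, choose the interval defining $\bar c_{\lambda'}$ to contain $\mathcal V_\lambda$ in its interior. By (1), $c_{\lambda'}(v)\ge c_\lambda^*+(\lambda'-\lambda)r_{\lambda'}(v)$. So (12) with $\epsilon=0$ gives
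$$(\lambda'-\lambda)\Big\{\frac1d\sum_jr_{\lambda'}(\hat v_j)-\rho\Big\}\le o_P(1).$$
As $\lambda'\to\lambda$, we have $r_{\lambda'}\to r_\lambda$ uniformly on $\mathcal V_\lambda$. Letting $\lambda'$ approach $\lambda$ from both sides proves (7).

*Step 3: the distributions $\hat Q_j$.* Take $\lambda'=\lambda$ in (12), use $\bar c_\lambda\ge c_\lambda^*$, divide by $\epsilon$ and let $\epsilon\downarrow0$. For every continuous $b$ with compact support, this gives
$$\int T_{v_J}b\,d\hat Q_J\to\int bp.$$
The subprobability measures form a compact metrizable space in the vague topology. The map $(v,Q)\mapsto\int T_vb\,dQ$ is continuous on the product of $[v_-,v_+]$ with this space. By Lemma 2(a), it equals $\int bp$ for all $b$ in a countable determining class only when $Q=Q_v$.

By compactness, the vague distance between $\hat Q_J$ and $Q_{\hat v_J}$ tends to zero. Since $\{Q_v:v\in\mathcal V_\lambda\}$ is a weakly compact set of probability measures, their Prokhorov distance tends to zero as well.

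*Step 4: $\Sigma$ is nearly diagonal.* By Step 3 the $Y_{ij}$ are nearly discrete. We show that this is incompatible with a substantial term $BX_i$ in $Y_i$.

Fix $\eta\in(0,1)$. By Lemma 2(b), there are sets $F_v$ of at most $\ell$ points with $Q_v(F_v)\ge1-\eta/10$ for $v\in\mathcal V_\lambda$. For $0<\xi<\eta$, call an ordinary index $i$ *aligned* if $|X_i|^2\le2d$ and $Y_{ij}$ is within $\xi$ of $F_{\hat v_j}$ for all but at most $\eta d/2$ indices $j$. By Step 3, the proportion of pairs $(i,j)$ with $Y_{ij}$ farther than $\xi$ from $F_{\hat v_j}$ is at most $\eta/10+o_P(1)$. Hence, for each fixed $\xi$, at least $n/2$ indices are aligned under $\hat\omega$, outside an event of vanishing probability.

Now fix a scheme whose matrix $B$ has at least $\eta d$ singular values exceeding $\eta$. Fix an ordinary $i$ and condition on $X_1,\dots,X_{i-1}$. There are at most $(2\ell)^d$ ways to choose the nonexceptional indices $j$ and a point of $F_{\hat v_j}$ for each of them. For each choice, alignment requires $|B'X_i-y|\le\xi\sqrt d$. Here $y$ is fixed, and $B'$ is obtained from $B$ by deleting at most $\eta d/2$ rows.

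By interlacing, $B'$ has at least $\lceil\eta d/2\rceil$ singular values exceeding $\eta$. So the projection of $X_i$ on a fixed subspace of that dimension lies in a fixed ball of radius $\xi\sqrt d/\eta$. Its projection on the orthogonal complement has norm at most $\sqrt{2d}$. A ball of radius $\sqrt{2d}$ in any dimension has volume at most $C^d$. The conditional probability that $i$ is aligned is therefore at most
$$(C\ell\sup p)^d(\xi/\eta)^{\eta d/2}\le e^{-4\rho d},$$
provided that $\xi$ is small enough.

Consequently, at least $n/2$ indices are aligned with probability at most $2^ne^{-2\rho nd}$. Since $\#\Omega_n\le e^{(\rho+o(1))nd}$, a union bound excludes all such schemes. Thus the matrix $B$ of $\hat\omega$ has fewer than $\eta d$ singular values exceeding $\eta$, outside an event of vanishing probability.

By (3) and $v_j\le\Sigma'_{jj}$, both $\Sigma'^{1/2}$ and $(I_d-B)\Sigma'^{1/2}$ have operator norm at most $\sqrt{2M}$. So all singular values of $B\Sigma'^{1/2}$ are at most $2\sqrt{2M}$, and all but $\eta d$ of them are at most $\eta\sqrt{2M}$. As $\eta$ is arbitrary,
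$$\|B\Sigma'^{1/2}\|_F^2=o_P(d).\tag{13}$$
By (3) again, $\|\Sigma'-\operatorname{diag}(v_j)\|_F\le C\|B\Sigma'^{1/2}\|_F$. Together with (5) and Step 2, this proves (8).

*Step 5: the marginals.* For ordinary $i$,
$$Y_i-\theta_i=B(X_i-\theta_i)+(I_d-B)(\mu_i-\theta_i).$$
From $S\le3n\Sigma'$, (11) and (13),
$$\sum_{i\text{ ordinary}}|Y_i-\theta_i|^2\le6n\|B\Sigma'^{1/2}\|_F^2+4M\delta^2nd=o_P(nd).$$
So the conclusion of Step 3 also holds for the empirical distribution of $\theta_{1J},\dots,\theta_{nJ}$.

Let $P^{(j)}$ be the $j$th marginal of $P$. By the conditional Dirichlet law of $P$, the difference $\int b\,dP^{(J)}-n^{-1}\sum_ib(\theta_{iJ})$ has second moment $O(1/n)$ for bounded $b$. As in Step 3, the vague distance, and hence the Prokhorov distance, between $P^{(J)}$ and $Q_{\hat v_J}$ tends to zero. By (8), $\Sigma_{JJ}-\hat v_J\to0$. Now $f^{(J)}=\phi_{\Sigma_{JJ}}*P^{(J)}$, and $(v,Q)\mapsto\phi_v*Q$ is continuous into $L_1$ by Scheffé's theorem. This proves (9).

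Finally, $\{q_r:r\in\mathcal R_\lambda\}$ is compact in $L_1$ and, by Lemma 2(c), does not contain $p$. The prior and $f_0$ are invariant under permutations of the coordinates, so $f^{(1)}$ and $f^{(J)}$ have the same law under $\Pr$. The last assertion follows from (9). $\square$

**Remark 1.** The prior is invariant under orthogonal transformations. The results therefore also hold for an unknown rotation of a density satisfying (A1), with the marginals taken along the rotated axes.

**Remark 2.** We do not decide consistency at the boundary $(\log n)/d\to\rho_c<\infty$. Nor do we treat general dependence among the coordinates, or mixtures with a separate covariance matrix for each component.

If $\mathcal R_\lambda$ is a single point, then this point is $\rho$, and most marginals approach $q_\rho$. A general covariance matrix also allows the posterior to give different rates to different coordinates. The next result shows that it does so for simple densities.

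**Corollary 2.** *Assume (A1) and (A2), and suppose that $p$ is strictly sub-Gaussian, that is, $\int e^{ux}p(x)\,dx\le e^{u^2/2}$ for all $u$. There are constants $0<r_-\le r_+<\infty$, depending only on $p$, with the following property. If $(\log n)/d\to\rho\in(0,r_-)$, then for every sufficiently small $\epsilon>0$,*
$$\frac\rho{r_+}-o_P(1)\le\frac1d\#\{j:\|f^{(j)}-\phi_1\|>\epsilon\}\le\frac\rho{r_-}+o_P(1).$$

**Proof.** By the variational formula for the KL divergence, a distribution with mean $m$ has divergence at least $m^2/2$ from $p$. Hence $E\{E(X\mid Y)^2\}\le2I(X;Y)$, and so $D(r)\ge1-2r$. It follows that $g(0)-g(r)\le Cr^2$ for small $r$.

The continuous ratio $\{g(0)-g(r)\}/r$ thus has upper limit at most 0 at both 0 and $\infty$. It is positive for large $r$, because $g(0)>0$ and $g(r)\to0$. So it attains a maximum $\lambda>0$ on a compact set $\mathcal R'\subset(0,\infty)$, and $\mathcal R_\lambda=\{0\}\cup\mathcal R'$. Let $r_-$ and $r_+$ be the least and greatest points of $\mathcal R'$.

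For $0<\rho<r_-$ we have $G(\rho)=g(0)-\lambda\rho>g(r_-)\ge0$. Hence $\rho<\rho_c$, and Theorem 3 applies with this $\lambda$. By (7), the proportion of nonzero $r_j$ satisfies the stated bounds. Now $q_0=\phi_1$. For $r\in\mathcal R'$, the law $Q_{D(r)}$ is discrete and nondegenerate, so $q_r$ is not normal. The claim follows from (9) and the compactness of $\mathcal R'$. $\square$

Corollary 2 applies to the uniform density. It also applies to $p=\frac12\phi_{\sigma^2}(\cdot-m)+\frac12\phi_{\sigma^2}(\cdot+m)$ with $m,\sigma>0$ and $m^2+\sigma^2=1$, for which $f_0$ belongs to the model. In this example $\sigma_0=\sigma$, and $\rho_c$ is the mutual information between a coordinate and its component label.

## Appendix

**Proof of Lemma 1.** The classes $\{\phi_t*Q\}$ shrink as $t$ grows, so $H$ is nondecreasing. If $\phi_{t_k}*Q_k\to p$ in $L_1$ and $t_k\to t>0$, then $(Q_k)$ is tight, and $p=\phi_t*Q$ for any limit point $Q$. This shows that a positive $\sigma_0^2$ is attained, and that $H(t)=0$ exactly when $t\le\sigma_0^2$.

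If $\rho_c<\infty$, write $X=Y+N(0,\sigma_0^2)$ with independent summands. Then $I(X;Y)=\rho_c$, which is positive because $Y$ is not constant. Hence $D(\rho_c)\le\sigma_0^2=t_{\rho_c}$, so $g(\rho_c)=0$ and $G=0$ on $[\rho_c,\infty)$.

Now let $\rho<r'<\rho_c$ and $r\le r'$. Then $D(r)\ge t_{r'}>\sigma_0^2$. Let $(X,Y)$ attain $D(r)$, with $Y\sim Q$. The KL divergence of its law from $\phi_{D(r)}(x-y)\,dx\,dQ(y)$ equals $I(X;Y)+\frac12\log(2\pi eD(r))-h$, which is at most $g(r)$. Passing to first marginals and using $\mathrm{KL}\ge-2\log A$ gives $g(r)\ge2H(t_{r'})>0$. So $2H(t_{r'})(1-r/r')_+$ is a convex minorant of $g$, and $G(\rho)>0$.

Since $G$ tends to 0, any subgradient $-\lambda$ at such a $\rho$ is negative. We have $g(r)+\lambda r\ge G(r)+\lambda r\ge G(\rho)+\lambda\rho$. Conversely, $c_\lambda^*-\lambda r$ is an affine minorant of $g$, so $c_\lambda^*-\lambda\rho\le G(\rho)$. $\square$

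**Proof of Lemma 2.** (a) For a subprobability measure $Q$, put $u_{v,Q}(x)=\int\phi_v(x-y)^sdQ(y)$ and $\Phi_v(Q)=\int p\log u_{v,Q}$. The function $u_{v,Q}$ is a fixed multiple of $\phi_{v/s}*Q$. It is real analytic, so its values on a set of positive measure determine $Q$.

By Fatou's lemma, $\Phi_v(Q)$ is jointly upper semicontinuous in $(v,Q)$ for the vague topology, and $\Phi_v(\delta_0)$ is finite. So a maximizer $Q_v$ exists. It has total mass one, and it is unique by strict concavity of the logarithm. Write $u_v=u_{v,Q_v}$. Differentiating $\Phi_v$ at $Q_v$ towards $\delta_y$, by monotone convergence, gives
$$w_v(y):=\int\frac{p(x)\phi_v(x-y)^s}{u_v(x)}\,dx\le1.$$
Since $\int w_v\,dQ_v=1$, we have $w_v=1$ a.e. $[Q_v]$. Therefore
$$\frac{p(x)\phi_v(x-y)^s}{u_v(x)}\,dx\,dQ_v(y)\tag{14}$$
has marginals $p$ and $Q_v$.

For any pair $(X,Y)$ with $X\sim p$ and $Y\sim Q$, the quantity $I(X;Y)-sE\log\phi_v(X-Y)$ equals $-\Phi_v(Q)$ plus the expected KL divergence of the law of $Y$ given $X$ from $\phi_v(X-y)^sdQ(y)/u_{v,Q}(X)$. So (14) is the unique minimizer of
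$$(1+\lambda)I(X;Y)+\frac{E(X-Y)^2}{2v}+\tfrac12\log(2\pi v),$$
and the minimum is $-(1+\lambda)\Phi_v(Q_v)$. This gives (2).

If $r$ attains the minimum in (1), any law attaining $D(r)$ must be (14), and $r$ must be its mutual information. Thus $r_\lambda(v)$ is unique. As $r_\lambda(v)\le1/(2v)$, uniqueness implies that $r_\lambda(v)$ and $c_\lambda(v)$ are continuous. By upper semicontinuity, every vague limit of $Q_{v_k}$ with $v_k\to v$ maximizes $\Phi_v$, and so equals $Q_v$.

(b) Let $v\in\mathcal V_\lambda$. Then $v=D(r_\lambda(v))\le1$, so $E(X-Y)^2=v$ under (14). Differentiation under the integral sign gives
$$\int w_v''\,dQ_v=\frac{s^2}{v^2}E(X-Y)^2-\frac sv\le-s(1-s).\tag{15}$$
Each $w_v$ extends to an entire function with $|w_v(y+iy')|\le e^{sy'^2/(2v)}$. So $\{w_v:v\in\mathcal V_\lambda\}$ is a normal family, and the $w_v''$ are uniformly bounded on $\mathbb R$.

The $Q_v$ are tight, so by (15) the constant 1 is not a locally uniform limit of members of this family. By Hurwitz's theorem, the number of zeros of $1-w_v$ in a fixed bounded interval is bounded uniformly in $v\in\mathcal V_\lambda$. Since $Q_v$ is concentrated on the zeros of $1-w_v$, tightness gives the claim.

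(c) Suppose that $p=\phi_v*Q_v$. The law $\phi_v(x-y)\,dx\,dQ_v(y)$ then has first marginal $p$, squared error $v$ and mutual information $h-\frac12\log(2\pi ev)$. By Shannon's lower bound, this information is at most $r_\lambda(v)$. So this law attains $D(r_\lambda(v))$ and equals (14). Then $\phi_v(\cdot-y)^{1-s}=p/u_v$ a.e., for $Q_v$-almost every $y$. Hence $Q_v$ is degenerate and $p$ is normal, contrary to (A1). $\square$

**Proof of Lemma 5.** We may assume that $\eta<1$. Put $t=t_{r_n}\le1$ and $m=dr_n$, and note that $\log(d/t)=o(m)$.

*Step 1: a product approximation.* Choose $Q'$ with $1-A(p,\phi_t*Q')\le Cd^{-1-\eta}$. Let $Q$ be the mixture of $Q'$ and the law $p$ with weights $1-d^{-2}$ and $d^{-2}$, and put $q=\phi_t*Q$. Then $\int(\sqrt p-\sqrt q)^2\le Cd^{-1-\eta}$.

Let $\bar p$ be the average of $p$ over consecutive intervals of length $\sqrt t$. We have $\phi_t*p\ge c\bar p$. Also $\int\bar p^{3/4}\le C$ by Hölder's inequality, because $\bar p$ has a bounded second moment. Hence
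$$\int p\,(p/q)^{1/4}\le Cd^{1/2}\int p\,\bar p^{-1/4}\le Cd^{1/2}.$$
Let $\beta=\eta/40$. Considering $x\le d^{20}$ and $x>d^{20}$ separately, we find that for $x\ge0$,
$$x^{1+\beta}-1-(1+\beta)(x-1)\le Cd^{\eta/2}(\sqrt x-1)^2+d^{-5/2}x^{5/4}.$$
Substitute $x=p/q$ and integrate against $q$. This gives $\int p(p/q)^\beta\le1+Cd^{-1-\eta/2}$. So $f_1=q^{\otimes d}$ satisfies
$$\int f_0(f_0/f_1)^\beta\le1+Cd^{-\eta/2},\qquad\int f_0\log(f_0/f_1)\le Cd^{-\eta/2}.\tag{16}$$

*Step 2: soft covering.* Fix $\delta>0$ with $(1+7\delta)m\le\log n$ for large $n$. Put $K=\lceil e^{(1+3\delta)m}\rceil$ and $R=e^{\delta m}$. Define
$$d\mathbb P_1=\phi_{tI_d}(x-y)\,dx\,dQ^{\otimes d}(y),\qquad d\mathbb P_0=(f_0/f_1)(x)\,d\mathbb P_1.$$
Each of the following fails with $\mathbb P_0$-probability at most $e^{-cm}$:
$$f_0(x)\ge e^{-dh-\delta m/2},\quad f_1(x)\ge e^{-\delta m/2}f_0(x),\quad|x|\le R/2,\quad\big||x-y|^2/t-d\big|\le2\delta m.$$
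For the first, use Chernoff's bound with $\int\sqrt p<\infty$ and $\inf r_n>0$. The second and third follow from Markov's inequality, using (16) and (A1). For the fourth, use the chi-square tail bound under $\mathbb P_1$ together with $\mathbb P_0(\cdot)\le2\,\mathbb P_1(\cdot)^{\beta/(1+\beta)}$, which follows from (16) and Hölder's inequality.

Since $(2\pi et)^{-d/2}=e^{-dh+m}$, these four properties imply that $(x,y)$ lies in
$$\mathcal G=\{\phi_{tI_d}(x-y)\le e^{(1+2\delta)m}f_1(x),\ |y|\le R\}.$$
Draw $y_1,\dots,y_K$ independently from $Q^{\otimes d}$, and put
$$F(x)=K^{-1}\sum_k\phi_{tI_d}(x-y_k)1_{\mathcal G}(x,y_k).$$
The ratio $F(x)/f_1(x)$ has mean $\mathbb P_0(\mathcal G\mid x)$ and variance at most $e^{-\delta m}$. So the $y_k$ can be fixed in such a way that $\int f_0|F/f_1-1|\le e^{-cm}$.

Replace by 0 each $y_k$ of norm greater than $R$, and add one more point at 0. Let $\tilde f$ be the equally weighted mixture with these $K+1$ means and covariance $tI_d$. Then $\tilde f\ge KF/(K+1)$. Outside a set of $f_0$-probability at most $de^{-cm}$, we therefore have $\log(f_1/\tilde f)\le C/d$. Everywhere,
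$$\log(f_1/\tilde f)\le\log(K+1)+|x|^2/(2t).$$
By (16) and the Cauchy–Schwarz inequality,
$$\int f_0\log(f_0/\tilde f)\le Cd^{-\eta/2}+C/d+C(m+d/t)(de^{-cm})^{1/2}\le Cd^{-\eta/2}.$$

Pinsker's inequality then gives $\int f_0|\log(f_0/\tilde f)|\le Cd^{-\eta/4}$. Moreover, $(K+1)R^2d^3/t\le n/d$ for large $n$. Lemma 3 and Markov's inequality prove the claim with $\kappa=\eta/5$. $\square$
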